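# Modularity of finite saturation without variable-inactivity and with shared function symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewrite-based satisfiability procedures decide ground problems in a theory by saturating them under superposition. The modularity theorem of Armando, Bonacina, Ranise and Schulz combines such procedures for *variable-inactive* theories with *no common function symbol*. We prove a modularity theorem that drops the first condition if there is one sort, weakens it to stable infiniteness if there are several, and allows shared function symbols. It applies to finite presentations and to orderings that place constants below compound terms. Sharing is subject to two conditions: a clause that can rewrite a term with a shared root must be a common rule or a ground shared clause, and the atoms of these ground clauses must range over a Noetherian set. The union is then decided by a finite case analysis in which every case is a finite saturated set. For one sort and disjoint signatures, a single saturated set suffices. Omitting either sharing condition, or stable infiniteness when there are two sorts, leads to undecidability. We also show that the earlier theorem fails for strategies that contract eagerly and perform all remaining inferences.

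## 1. Introduction

Verification conditions typically mention several data structures at once, so that satisfiability procedures are useful to the extent that they can be combined. In the *rewriting approach* [Armando et al. 2003], a procedure for a theory $\mathcal T$ comes from a proof that the superposition calculus $\mathcal{SP}$ halts on $\mathcal T\cup S$ for every finite set $S$ of flat ground literals. Combination then becomes a question about finite saturation: if it is available for each $\mathcal T_i$, is it available for their union?

The modularity theorem of Armando, Bonacina, Ranise and Schulz [2009, Theorem 4.1 and Corollary 3], cited below as [ABRS], gives a positive answer under two hypotheses. The theories share no function symbol, and they are *variable-inactive*: no persistent clause has a maximal literal $t\simeq x$ with $x$ not occurring in $t$. The first hypothesis excludes two data structures measured by one counter. The second implies stable infiniteness [ABRS, Theorem 4.5], and so excludes theories that can bound the size of the domain.

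For finite presentations, and orderings that place constants below compound terms, we obtain the following results.

- A *modularity theorem* (Theorem 4.1) with no hypothesis on variables or cardinalities if there is one sort, and with stable infiniteness if there are several. Function symbols of any arity may be shared, provided that the saturations are *shared-inactive* with respect to a *Noetherian interface*. Both provisos hold automatically for disjoint signatures. The outcome is a finite family of finite saturated sets.
- For one sort and disjoint signatures, a *single* finite saturated set that is equivalent to the union up to fresh constants (Theorem 4.2).
- *Undecidability results* showing that none of the remaining side conditions can be omitted (Theorem 5.2). With one sort and arbitrary ground shared equations, such a combination is always possible exactly when at most one function symbol is shared and that symbol is unary (Corollary 2).
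- Two disjoint variable-inactive theories such that every eager, exhaustive strategy halts on each of them and diverges on a problem in their union (Theorem 5.1).

Our theorem organizes the search by cases, whereas [ABRS] speaks of an arbitrary fair strategy. The last result explains why we do not keep that form of conclusion.

### 1.1 Previous work

Bonacina and Echenim [2008] extended the variable-inactive setting to ground clauses, and Lynch et al. [2011] gave automatic tests for termination and combinability. The closest result without variable-inactivity is by Bonacina et al. [2006]. For one sort and disjoint signatures, they decide the union by detecting cardinality constraints and enumerating finite models. Decidability in that case is therefore theirs, as is the use of spare constants in the ordering. What we add there is the finite saturation of the union. Hillenbrand and Weidenbach [2013] decide problems over bounded domains with a modified calculus, while our Theorem 3.1 concerns the ordinary one.

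Case analysis on shared equalities goes back to Nelson and Oppen [1979]. Its relation to superposition was studied by Hillenbrand [2004] and Kirchner et al. [2005].

The closest result with shared symbols is by Ringeissen and Senni [2011]. They prove modular termination for theories sharing counter arithmetic, which is built into a dedicated calculus. We keep the ordinary calculus and let the shared signature vary. Noetherianity as a termination device comes from model-theoretic combination [Ghilardi et al. 2007], where completeness rests on compatibility with a shared theory [Ghilardi 2004]. Other approaches rely on constructors [Tinelli and Ringeissen 2003], locality [Sofronie-Stokkermans 2008] or bridging functions [Chocron et al. 2015]; see Bonacina et al. [2019] for a survey. Their hypotheses are of a different kind from ours, and we do not claim to subsume them.

## 2. Background

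We work with finitely many sorts, finitely many function symbols, and equality as the only predicate. *Function symbols* have positive arity, and each sort has infinitely many constants. Clauses are multisets of literals, $\Box$ is the empty clause, and $\bowtie$ is $\simeq$ or $\not\simeq$. A clause is *function-free* if it has no function symbol. The *flat* literals are $c\bowtie c'$ and $f(c_1,\dots,c_k)\simeq c$, for constants $c,c',c_i$. A clause set $P$ is *stably infinite* if every satisfiable union of $P$ with finitely many ground literals has a model in which all sorts are infinite.

**Definition 1.** A computable complete simplification ordering $\succ$ is *good* if the constants form a computable sequence $c_1\prec c_2\prec\cdots$ that lies below all ground compound terms.

A lexicographic path ordering (LPO) with this sequence at the bottom of its precedence is good. We fix a good ordering. The constants of a problem lie in a finite initial segment $K$ of the sequence. The literals $l\simeq r$ and $l\not\simeq r$ are compared as the multisets $\{l,r\}$ and $\{l,l,r,r\}$, and clauses by multiset extension. The ground inferences of $\mathcal{SP}$ are superposition, reflection and equational factoring:

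$$\frac{D\vee l\simeq r\qquad C\vee t[l]\bowtie u}{C\vee D\vee t[r]\bowtie u}\qquad\frac{C\vee t\not\simeq t}{C}\qquad\frac{C\vee l\simeq r'\vee l\simeq r}{C\vee r\not\simeq r'\vee l\simeq r'}$$

Here $l\succ r$, $t[l]\succ u$, and the last literal of each premise is greatest in it, strictly so for positive literals in a superposition. The first premise of a superposition is its *side premise*, and it is smaller than the second. The rightmost premise of an inference is its *main premise*. Every conclusion arises from the main premise by replacing a greatest literal with smaller literals.

Let $Gr(N)$ be the set of ground instances of $N$ over the whole signature.

**Definition 2.** A ground clause is *redundant* in $N$ if it follows from smaller members of $Gr(N)$. A ground inference is *redundant* if one of its premises is, or if its conclusion follows from members of $Gr(N)$ smaller than the main premise. The set $N$ is *saturated* if all inferences from $Gr(N)$ are redundant. A *saturation* of a clause set $P$ over $\Sigma\cup K$ is a finite saturated set $N\supseteq P$ of consequences of $P$ over $\Sigma\cup K$.

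A *rule* is a unit equation $l\simeq r$ with $l\succ r$. For a finite set $E$ of ground equations, $R(E)$ is the equivalent reduced convergent system, computed by ground completion. We call $\Delta$ *reduced* if $\Delta=R(\Delta)$. The first three facts below are standard [Bachmair and Ganzinger 1994; Nieuwenhuis and Rubio 2001].

- **(F1)** A saturated set without $\Box$ is satisfiable. A set containing $\Box$ is saturated. Adding clauses preserves redundancy.
- **(F2)** A superposition into an instance of $C\in N$, at or below the position of a variable of $C$, is redundant.
- **(F3)** If a fair derivation from $P$ halts with $N$, then $P\cup N$ is a saturation of $P$.
- **(F4)** Let $R$ be a confluent set of rules, and $Q$ a set of negative units with no instance $t\not\simeq t$. If every ground superposition from $R$ into a non-variable position of $Q$ has its conclusion in $Gr(Q)$, then $R\cup Q$ is saturated. Indeed, the conclusion of a superposition into $t\simeq u$ has a rewrite proof whose terms are all below $t$.
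- **(F5)** If a reduced $\Delta$ entails a ground equation $A$, then $A$ follows from the rules of $\Delta$ that are at most $A$. These suffice to normalize its two sides.

## 3. Rewrite-based satisfiability: single theories

This section constructs saturations for three kinds of theories. The first is needed for the modularity theorem, the second illustrates it, and the third marks its limits.

### 3.1 Theories of bounded cardinality

Let $\mathrm{Card}_\kappa$ be the clause $\bigvee_{0\le i<j\le\kappa}x_i\simeq x_j$.

**Theorem 3.1.** *Suppose that there is one sort. From $\kappa$ and a finite clause set $P$ that entails $\mathrm{Card}_\kappa$, one can compute a saturation of $P$.*

*Proof:* In this proof constants count as symbols of arity $0$. Let $\Sigma$ be the set of symbols of $P$. A *table clause* is a clause without repeated literals, in the variables $x_0,\dots,x_\kappa$, whose literals have the form $x_i\bowtie x_j$ or $f(x_{i_1},\dots,x_{i_k})\bowtie x_j$ with $f\in\Sigma$. The set $F$ of table clauses entailed by $P$ is finite, and it can be computed by inspecting the structures with at most $\kappa$ elements. We show that $P\cup F$ is saturated.

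Consider an inference with main premise $C$ and conclusion $D$. Suppose that an interpretation $I$ falsifies $D$ and satisfies all members of $Gr(F)$ smaller than $C$. We derive a contradiction.

Let $s$ be the greatest term of $C$, and let $W$ be the set of ground terms below $s$. Since $\mathrm{Card}_\kappa\in F$, the terms of $W$ fall into $p\le\kappa$ classes under $I$. Let $t_1,\dots,t_p$ be their least members, and let $\theta$ map $x_i$ to $t_i$ and $x_0$ to $s$. Let $\Theta$ consist of

- the literals $x_i\not\simeq x_j$ for $1\le i<j\le p$, and
- the literals $f(x_{i_1},\dots,x_{i_k})\simeq x_j$ such that $f\in\Sigma$ and $f(t_{i_1},\dots,t_{i_k})$ is a term of $W$ in the class of $t_j$.

Replace the arguments of $s$ by their representatives, obtaining $s'=g(t_{j_1},\dots,t_{j_q})\preceq s$. Define a term $\hat s$ by cases.

- If $s'\prec s$, then $\hat s=x_j$, where $t_j$ represents $s'$.
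- If $s'=s$ and $g\in\Sigma$, then $\hat s=g(x_{j_1},\dots,x_{j_q})$.
- Otherwise $\hat s=x_0$.

Let $G$ be the table clause made of the negations of the literals of $\Theta$, and of $\hat s\bowtie x_j$ for each literal $s\bowtie u$ of $D$ with $u\in W$ in the class of $t_j$. Then $G\theta$ is false in $I$.

*We have $G\in F$.* Otherwise an assignment $\nu$ falsifies $G$ in a model $M$ of $P$. It satisfies $\Theta$, so it is injective on $x_1,\dots,x_p$. Interpret each $f\notin\Sigma$ in $M$ so that it maps $(\nu x_{i_1},\dots,\nu x_{i_k})$ to $\nu x_j$ whenever $f(t_{i_1},\dots,t_{i_k})$ is a term of $W$ in the class of $t_j$. If $\hat s=x_0$, also let $g$ map $(\nu x_{j_1},\dots,\nu x_{j_q})$ to $\nu x_0$. There is no conflict, since in that case $s'\notin W$.

The set $W$ is closed under subterms and under replacing arguments by their representatives. By induction, each term of $W$ in the class of $t_j$ has the value $\nu x_j$. It follows that $s$ has the value of $\hat s$. All terms of $D$ are in $W\cup\{s\}$, and $s\simeq s$ is not in $D$, so $D$ is false in $M$. This contradicts $P\models D$.

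*We have $G\theta\prec C$.* For a clause $X$, let $X_s$ be the multiset of its literals that have $s$ as a side. The inference replaces a literal of $C_s$ by smaller ones, so $D_s\prec C_s$. Distinct literals of $(G\theta)_s$ come from distinct literals of $D_s$ that are at least as great, so $(G\theta)_s\preceq D_s$. The other literals of $G\theta$ are below every literal with side $s$. Hence $G\theta\prec C$.

Thus $I$ satisfies $G\theta$, a contradiction. ∎

### 3.2 Theories of counting

Take the sorts ARRAY, LIST, ELEM and INT, with arrays indexed by INT, and an LPO in which the successor $\mathrm s$ is the least function symbol. The following presentations describe a write counter, lists with length, and increments:

$$\begin{array}{ll}\mathcal C:&\mathrm{cnt}(\mathrm{store}(x,z,v))\simeq \mathrm s(\mathrm{cnt}(x));\\ \mathcal L:&\mathrm{car}(\mathrm{cons}(x,y))\simeq x,\quad \mathrm{cdr}(\mathrm{cons}(x,y))\simeq y,\quad \mathrm{len}(\mathrm{cons}(x,y))\simeq \mathrm s(\mathrm{len}(y));\\ \mathcal I_n:&\mathrm p(\mathrm s(x))\simeq x,\quad \mathrm s^j(x)\not\simeq x\ \ (1\le j\le n).\end{array}$$

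A finite set of flat literals over $K$ is *named* for $\mathcal C$ if it contains an equation $\mathrm{cnt}(c)\simeq d_c$ for each array constant $c\in K$. It is named for $\mathcal L$ if it contains an equation $\mathrm{len}(c)\simeq d_c$ for each list constant $c\in K$. For $\mathcal I_n$ there is no condition. Naming only requires fresh constants of sort INT.

**Lemma 1.** *Let $\mathcal T$ be $\mathcal C$, $\mathcal L$ or $\mathcal I_n$, and let $S$ be named for $\mathcal T$. One can compute a saturation of $\mathcal T\cup S$ that consists of $\mathcal T$, flat equations, ground disequations and possibly $\Box$. For $\mathcal I_n$ with $n\ge|K|$, its positive clauses and its function-free clauses do not depend on $n$. Moreover, $\mathcal T$ is stably infinite.*

*Proof:* Let $E$ consist of the equations of $S$ and the following consequences:

- for $\mathcal C$, the equation $\mathrm s(d_c)\simeq d_{c'}$ for each $\mathrm{store}(c,i,e)\simeq c'$ in $S$;
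- for $\mathcal L$, the equations $\mathrm{car}(c')\simeq e$, $\mathrm{cdr}(c')\simeq c$ and $\mathrm s(d_c)\simeq d_{c'}$ for each $\mathrm{cons}(e,c)\simeq c'$ in $S$;
- for $\mathcal I_n$, the equation $\mathrm p(c')\simeq c$ for each $\mathrm s(c)\simeq c'$ in $S$.

The system $R(E)$ is flat. Any of its rules that overlaps an equation of $\mathcal T$ is an equation of $S$ with normalized constants, so the critical pair follows from $E$. Hence the rules of $\mathcal T\cup E\cup R(E)$ are confluent.

Let $Q$ be the closure under rewriting of the disequations of $S$ and, for $\mathcal I_n$, of all $\mathrm s^j(c)\not\simeq c$ with $c\in K$ and $1\le j\le n$. If $Q$ contains some $t\not\simeq t$, return $\mathcal T\cup S\cup\{\Box\}$. Otherwise $\mathcal T\cup E\cup R(E)\cup Q$ is saturated by (F4). In that case the ground normal forms give a model whose sorts are all infinite. Since any set of ground literals can be flattened and named, $\mathcal T$ is stably infinite.

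Finally, a cycle among the $\mathrm s$-rules has length at most $|K|$. If there is no cycle, $\mathrm s^j(c)$ can rewrite to a constant only for $j<|K|$. This gives the independence of $n$. ∎

### 3.3 Theories of gated equations

Let $b\prec b'$ be the two least constants, let $d\in\{b,b'\}$, and let $\Phi=\{u_j\simeq v_j\}_j$ be a finite set of equations in one variable $x$. We write $\Phi(t)$ and $u_j(t)$ for their instances at $t$. With new symbols $g_j$, put

$$\Gamma(d,\Phi)=\{\,g_j(x,h(x))\simeq u_j,\ \ g_j(x,d)\simeq v_j\,\}_j .$$

This is a folklore encoding of a condition: a structure expands to a model of $\Gamma(d,\Phi)$ exactly when $\Phi$ holds at every $x$ with $h(x)=d$.

Let $\Sigma_0\ni h$ be a set of function symbols. Take an LPO with the $g_j$ at the top and $\Sigma_0$ below all other function symbols. A term is *layered* if no function symbol outside $\Sigma_0$ occurs below a symbol of $\Sigma_0$.

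**Lemma 2.** *Let $S$ be a finite set of ground literals without the $g_j$, and let the terms of $S$ and $\Phi$ be layered. Assume one of the following:*

1. *$d=b$, and $h$ does not occur in $\Phi$;*
2. *$b\not\simeq b'$ is in $S$, and $h$ occurs in $\Phi$ only in the equation $h(f(x))\simeq d'$, where $f\in\Sigma_0\setminus\{h\}$ and $\{d,d'\}=\{b,b'\}$.*

*Then one can compute a saturation of $\Gamma(d,\Phi)\cup S$ whose non-empty clauses are units, and in which every rule whose left side has its root in $\Sigma_0$ is a ground equation over $\Sigma_0\cup K$.*

*Proof:* Let $E_0$ be the set of equations of $S$, and let $H$ be the set of terms $t$ such that $h(t)$ occurs in $E_0$. Let $E$ be the least superset of $E_0$ that includes $\Phi(t)$ whenever $t\in H$ and $E\models h(t)\simeq d$. It is a computable finite set of consequences. If $E$ contradicts a disequation of $S$, add $\Box$ to the input and stop.

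Otherwise $d$ is irreducible by $R=R(E)$. A ground term smaller than a term over $\Sigma_0\cup K$ has no function symbol outside $\Sigma_0$. Hence completion keeps terms layered, and the rules of $E\cup R$ have the required form.

Suppose that $h(t)\simeq d$ is in $R$. Consider the first root step in an $E$-proof of this equation. It shows that some side of an equation of $E$ is a term $h(t')$ with $E\models t\simeq t'$. That side cannot be the term $h(f(t''))$ of an added equation $h(f(t''))\simeq d'$, since $E\not\models d\simeq d'$. So it occurs in $E_0$. Thus $t'\in H$ and $E\models\Phi(t)$.

For each rule $h(t)\simeq r$ of $R$ with $r\ne d$, add the rules $g_j(t,r)\simeq u_j(t)$. They create no overlap, since $t$ and $r$ are irreducible and $r\ne d$. The only critical pairs among these rules, $R$ and $\Gamma(d,\Phi)$ are $(g_j(t,r),u_j(t))$, for $h(t)\simeq r$ in $R$. They are joinable by the added rules if $r\ne d$, and by $E\models\Phi(t)$ if $r=d$. Add $E$, close the disequations of $S$ under rewriting, and apply (F4). ∎

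## 4. Rewrite-based satisfiability: unions of theories

Let $\Sigma_1,\dots,\Sigma_n$ be sets of function symbols, let $P_i$ be a finite clause set over $\Sigma_i\cup K$, and let $P=\bigcup_iP_i$. Typically $P_i=\mathcal T_i\cup S_i$. A function symbol is *shared* if it lies in two of the $\Sigma_i$. For a set $E$ of equations, $E|_i$ consists of those whose function symbols are all in $\Sigma_i$.

**Definition 3.** A rule $l\simeq r$ with constants in $K$ is *shareable* if its function symbols are shared, and every $\Sigma_i$ that contains the root of $l$ contains all of them. A *base* is a finite set $\mathcal T_0$ of shareable rules with $\mathcal T_0|_i\subseteq P_i$ for all $i$.

The base may be empty. It accommodates common axioms such as $\mathrm s^k(x)\simeq x$.

**Definition 4.** An *interface* is a decidable set $\mathbb A$ of shareable ground rules that contains all equations between distinct constants of $K$, and includes $R(E)$ for every finite $E\subseteq\mathbb A$. It is *Noetherian* if every infinite sequence in $\mathbb A$ has a member that follows from the preceding ones. An *interface clause* is a ground clause whose atoms are in $\mathbb A$ or of the form $t\simeq t$.

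The second part of the next lemma is known (cf. Ghilardi et al. [2007]).

**Lemma 3.** *The following sets of non-trivial ground equations over $K$ are Noetherian interfaces: (i) the flat equations whose function symbol, if any, is shared; (ii) all equations over one shared unary symbol $\mathrm s$.*

*Proof:* Both sets are closed under completion, and the first is finite. For the second, suppose that there is an infinite sequence in which no member follows from its predecessors. Pass to a subsequence $\mathrm s^{i_k}(c)\simeq \mathrm s^{j_k}(c')$ with $i_k$ and $j_k$ non-decreasing. Then $i_2-i_1\ne j_2-j_1$, or the second equation would follow from the first. The first two equations thus entail $\mathrm s^{j_1+i_2-i_1}(c')\simeq \mathrm s^{j_2}(c')$, with different exponents. Modulo these two equations, $c'$ has a finite orbit, and hence so has $c$. Two later members are then equivalent modulo the first two, a contradiction. ∎

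**Definition 5.** A clause $C$ is *exposed* if it has a literal $l\simeq r$ such that the root of $l$ is a shared function symbol and, for some ground $\sigma$, we have $l\sigma\succ r\sigma$ and $(l\simeq r)\sigma$ is strictly greatest in $C\sigma$. A clause set is *shared-inactive* if each of its exposed clauses is in $\mathcal T_0$ or is an interface clause.

This definition says nothing about variables. Nor does it restrict shared symbols below the root, on the smaller side of an equation, or in negative literals.

Until Theorem 4.1, assume that for each $i$ and each reduced $\Delta\subseteq\mathbb A$ we can compute a shared-inactive saturation $N_i$ of $P_i\cup\Delta|_i$ over $\Sigma_i\cup K$. To such a $\Delta$ we associate a set $L_\Delta$, as follows.

1. Let $N=\bigcup_iN_i$, so that $P\cup\mathcal T_0\cup\Delta\subseteq N$. Let $X$ be the set of interface clauses of $N$ that have a positive literal.
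2. Let $m\ge1$ bound the length of the clauses of $N$. Choose a finite initial segment $K'\supseteq K$ with more than $m$ constants of each sort outside $K$.
3. Consider the atoms of $X$ and the equations between constants of $K$. Let $U_\Delta$ consist of those that $\Delta$ does not entail.
4. Let $Q_0$ consist of the negations of the members of $U_\Delta$, and of all $e\not\simeq c$ with $e\in K'\setminus K$ and $c\in K'\setminus\{e\}$. Let $Q$ be the closure of $Q_0$ under rewriting by $\mathcal T_0\cup\Delta$. It is finite, and all its function symbols are shared.
5. The *test clauses* are the clauses of $X$ and the ground instances over $K'$ of the function-free clauses of $N$. Call a ground equation $\Delta$-*true* if $\Delta$ entails it, and $\Delta$-*false* otherwise. We say that $\Delta$ is *accepted* if all test clauses are $\Delta$-true and $Q$ contains no $t\not\simeq t$.
6. Let $L_\Delta=N\cup Q$ if $\Delta$ is accepted, and $L_\Delta=N\cup Q\cup\{\Box\}$ otherwise.

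The negation of every $\Delta$-false atom of a test clause lies in $Q_0$. Consequently, *if $N\cup Q_0$ has a model, then $\Delta$ is accepted and that model satisfies $L_\Delta$.*

The next lemma takes the place of variable-inactivity.

**Lemma 4.** *Let $D\in N$ contain a literal $x\simeq t$. Let $\sigma$ be ground, with $x\sigma$ compound, $x\sigma\succ t\sigma$, and $(x\simeq t)\sigma$ strictly greatest in $D\sigma$. Then $D\sigma$ is redundant in $N\cup Q_0$.*

*Proof:* The variable $x$ cannot occur in $D$ below a function symbol, in a negative literal, or in $x\simeq x$, since each such occurrence would give a greater literal. Hence

$$D=D'\vee x\simeq t_1\vee\dots\vee x\simeq t_k,$$

where $k\le m$ and $x$ occurs neither in $D'$ nor in the $t_j$. Take distinct $e_0,\dots,e_m\in K'\setminus K$ of the sort of $x$. The instances $D'\sigma\vee\bigvee_je_i\simeq t_j\sigma$ of $D$, and the units $e_i\not\simeq e_{i'}$ of $Q_0$, are smaller than $D\sigma$ because $x\sigma$ is compound. They entail $D'\sigma$, since $k$ terms cannot take $m+1$ distinct values. ∎

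**Lemma 5.** *The set $L_\Delta$ is saturated.*

*Proof:* By (F1) we may assume that $\Delta$ is accepted, and that inferences within one $Gr(N_i)$ are redundant. No unary inference applies to $Q$. It remains to consider a superposition whose side premise is $D\sigma$, with $D\in N_i$ and equation $l\simeq r$, and whose main premise is an instance of $C\in N\cup Q$. By (F2) we may assume that the position is a non-variable position of $C$. So the root of $l\sigma$ occurs in $C$. There are four cases.

- *The root of $l$ is an unshared function symbol.* Then $C\in N_i$, and the inference lies within $Gr(N_i)$.
- *The term $l$ is a variable and $l\sigma$ is compound.* The side premise is redundant by Lemma 4.
- *The term $l\sigma$ is a constant.* It occurs in $C$, so it is in $K'$. Every term of $D\sigma$ is at most $l\sigma$, hence also in $K'$. Thus $D\sigma$ is a test clause.
- *The root of $l$ is shared.* Then $D$ is exposed, so it is a test clause or a rule of $\mathcal T_0$.

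Suppose that $D\sigma$ is a test clause, and take a $\Delta$-true literal of it. If the literal is negative, it belongs to $Q_0$ and is a proper subclause of $D\sigma$, so $D\sigma$ is redundant. If it is positive, then by (F5) the clause $D\sigma$ is redundant or is a rule of $\Delta$.

We are left with a side premise that is an instance of a rule $\rho\in\mathcal T_0\cup\Delta$. If $C\in Q$, the conclusion is in $Q$ and is smaller than $C$. If $C\in N_j$, the root of the left side of $\rho$ is a constant or belongs to $\Sigma_j$. Since $\rho$ is shareable, it lies in $\mathcal T_0|_j\cup\Delta|_j\subseteq N_j$, and the inference lies within $Gr(N_j)$. ∎

**Theorem 4.1 (Modularity).** *Let $\succ$ be good. Let $P_1,\dots,P_n$ be finite clause sets as above, with a base $\mathcal T_0$ and a Noetherian interface $\mathbb A$. Assume that, for every $i$ and every reduced $\Delta\subseteq\mathbb A$, one can compute a shared-inactive saturation of $P_i\cup\Delta|_i$. Assume also that*

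*(a) there is only one sort, or*

*(b) every $P_i$ is stably infinite.*

*Then one can compute finitely many finite saturated sets, each containing $P=\bigcup_iP_i$, such that $P$ is satisfiable if and only if one of them does not contain $\Box$. In case (a), every model of $P$ satisfies one of these sets after the constants outside $K$ are reinterpreted.*

*Proof:* Build the tree with root $\emptyset$ in which the children of $\Delta$ are the systems $R(\Delta\cup\{A\})$ for $A\in U_\Delta$. Its nodes are reduced subsets of $\mathbb A$, and it is finitely branching. Along a branch, no chosen equation follows from the earlier ones. Since $\mathbb A$ is Noetherian, König's lemma shows that the tree is finite.

Output $L_\Delta$ for every node. In case (a), let $\kappa$ be the greatest $|K'|$ used, and also output a saturation of $P\cup\{\mathrm{Card}_\kappa\}$, given by Theorem 3.1. All these sets contain $P$, and the $L_\Delta$ are saturated by Lemma 5. If one of the sets lacks $\Box$, then $P$ is satisfiable by (F1).

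Conversely, let $M\models P$. Start at the root, and move to the child given by $A$ as long as $M$ satisfies some $A\in U_\Delta$. We reach a node $\Delta$ such that $M$ satisfies $\Delta$ and falsifies all of $U_\Delta$. In particular $M\models N$.

*Case (a).* If $M$ has at most $\kappa$ elements, it satisfies the saturation of $P\cup\{\mathrm{Card}_\kappa\}$. Otherwise, interpret the constants of $K'\setminus K$ by distinct elements that no constant of $K$ denotes. This gives a model of $N\cup Q_0$, hence of $L_\Delta$.

*Case (b).* We check that $\Delta$ is accepted. The members of $Q$ that descend from $U_\Delta$ are true in $M$. The others have the form $e\not\simeq c$ with $c\ne e$, because constants outside $K$ are irreducible and constants of $K$ rewrite within $K$. So $Q$ contains no $t\not\simeq t$. The clauses of $X$ are true in $M$, hence $\Delta$-true.

It remains to treat the function-free clauses of each $N_i$. The union of $P_i\cup\Delta|_i$ with the $\Delta$-true disequations between constants of $K$ is satisfied by $M$. It therefore has a model $M_i$ with infinite sorts, and $M_i\models N_i$. Interpret $K'\setminus K$ in $M_i$ by distinct elements that no constant of $K$ denotes. The set $\Delta|_i$ contains all rules of $\Delta$ between constants, so an equation between constants of $K'$ holds in $M_i$ exactly when it is $\Delta$-true. Thus the test clauses that come from function-free clauses of $N_i$ are $\Delta$-true. ∎

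**Corollary 1.** *Let $\mathcal T_1,\dots,\mathcal T_n$ be finite presentations without shared function symbols, and let $\succ$ be good. Suppose that for each $i$ some fair $\mathcal{SP}$-strategy with ordering $\succ$ halts on $\mathcal T_i\cup S$, for all finite sets $S$ of flat $\mathcal T_i$-literals. If there is one sort, or all $\mathcal T_i$ are stably infinite, then the procedure of Theorem 4.1 decides finite sets of ground clauses modulo $\bigcup_i\mathcal T_i$.*

*Proof:* Pass to disjunctive normal form, flatten each disjunct, and distribute its literals among the theories. The equations between distinct constants of $K$ form a finite interface, and no clause is exposed. The saturations come from (F3). ∎

Any terminating fair strategies may be used for the components. By Lemma 5, running them side by side saturates each case $L_\Delta$, with no inference across theories. With one sort and disjoint signatures, the cases can also be merged.

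**Theorem 4.2.** *Let $\succ$ be good, and suppose that there is one sort and no shared function symbol. Assume that one can compute a saturation of $P_i\cup\Delta$ for every $i$ and every set $\Delta$ of equations between constants of $K$. Then one can compute a single finite saturated set $Z$ such that $Z\models P$, and every model of $P$ satisfies $Z$ after the constants outside $K$ are reinterpreted.*

*Proof:* Use one sufficiently large $K'$ for all nodes in Theorem 4.1. An *arrangement* $\delta$ is a partition of $K'$, read as a conjunction of literals, so that $\neg\delta$ is a clause. Each accepted $\Delta$ determines its own arrangement $\delta$, in which the constants of $K'\setminus K$ form singleton classes. Put $L_\delta=L_\Delta$. For each $\delta$ that identifies two constants of $K'\setminus K$, let $L_\delta$ be a saturation of $P\cup\delta\cup\{\mathrm{Card}_{|K'|}\}$.

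Let $\mathcal D$ consist of the $\delta$ for which $L_\delta$ is defined and lacks $\Box$. Each such $L_\delta$ is satisfiable and entails $P\cup\delta$. Every model of $P$ satisfies one of them after reinterpretation; for a model with at most $|K'|$ elements, give all constants of $K'\setminus K$ the same value.

Call a ground clause *low* if all its terms are in $K'$. Let $B$ be the set of low clauses without repeated literals that hold under every $\delta\in\mathcal D$, and put

$$Z=B\cup\{\,C\vee\neg\delta:\delta\in\mathcal D,\ C\in L_\delta\,\}.$$

Since $\neg\delta\in B$ for every $\delta\notin\mathcal D$, the models of $Z$ are those that satisfy some $L_\delta$ with $\delta\in\mathcal D$. It remains to show that $Z$ is saturated.

If the main premise of an inference is low, so is the conclusion. The conclusion holds under every $\delta\in\mathcal D$, so it includes a member of $B$, and the inference is redundant.

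Otherwise the main premise is $C\vee\neg\delta$, where $C\in Gr(L_\delta)$ is not low, and the inference acts within $C$. Appending $\neg\delta$ to clauses preserves both their order and entailment between them. So it carries redundancy in $L_\delta$ to redundancy in $Z$. This settles unary inferences, and superpositions from non-low clauses with the same $\delta$. For a non-low side premise with $\delta'\ne\delta$, the conclusion contains the tautology $\neg\delta\vee\neg\delta'$.

Finally, let the side premise be a low clause $D\vee c\simeq c'$. If $\delta\models D$, the conclusion is a tautology. If not, then $\delta\models c\simeq c'$, and $L_\delta$ contains $c\simeq c_0$, where $c_0$ is least in the class of $c$. This unit is not redundant in $L_\delta$. Indeed, the smaller instances are low and hold under $\delta$, while their literals involving $c$ fail under $\delta$. They therefore stay true when $c$ is moved to a class of its own.

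The superposition from $c\simeq c_0$ into $C$ is redundant in $L_\delta$. So either $C$ is redundant, or $C[c_0]$ follows from instances smaller than $C$. Since $C[c_0]\vee\neg\delta$ entails $C[c']\vee\neg\delta$, the given inference is redundant in $Z$ in both cases. ∎

We close the section with an example that shares a ternary and a unary symbol and has a non-convex component. Let $\mathcal A$ be the presentation of arrays without extensionality:

$$\mathrm{select}(\mathrm{store}(x,z,v),z)\simeq v,\qquad z\simeq w\vee\mathrm{select}(\mathrm{store}(x,z,v),w)\simeq\mathrm{select}(x,w).$$

**Theorem 4.3.** *The procedure of Theorem 4.1 decides finite sets of ground clauses modulo $\mathcal A\cup\mathcal C\cup\mathcal L\cup\bigcup_n\mathcal I_n$.*

*Proof:* Reduce the input to flat literals, name it for $\mathcal C$ and $\mathcal L$, and assign all disequations to $\mathcal C$. Order $K$ so that array constants exceed element constants, which exceed integer constants. The shared symbols are $\mathrm{store}$ and $\mathrm s$. Take the empty base and the flat interface of Lemma 3.

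By [ABRS, Lemmas 14 and 15], $\mathcal{SP}$ halts on $\mathcal A$ together with flat equations. Outside the axioms, $\mathrm{store}$ occurs in the limit only in ground clauses $\mathrm{store}(a,i,e)\simeq a'\vee D$, where $D$ is function-free. Equations between list constants do not interact with these clauses. Hence the saturations for $\mathcal A$ are shared-inactive, and by Lemma 1 so are the others. All components are stably infinite, by [ABRS, Section 4] and Lemma 1.

So Theorem 4.1 applies for each $n$. Apart from their length, the procedure inspects only clauses that have a positive literal or are function-free. By Lemma 1 its verdict is the same for all $n\ge|K|$. By compactness, this is the verdict for $\bigcup_n\mathcal I_n$. ∎

## 5. Counterexamples

### 5.1 Strategies without case analysis

The contraction rules of $\mathcal{SP}$ are subsumption (including variants), deletion of clauses containing $t\simeq t$, and simplification of a clause by a smaller oriented instance of a unit equation. Call a strategy *standard* if it

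- contracts whenever possible before expanding,
- never repeats an expansion inference, and
- eventually performs every expansion inference among persistent clauses.

Standard strategies are fair. Consider the presentations

$$\mathcal T_1=\{k(y,q(y),x)\simeq f(y,f(y,x))\},\qquad \mathcal T_2=\{a\simeq b\vee b\simeq c\},$$

and the left-to-right LPO with $k\succ q\succ f$ above the constants and $a\succ b\succ c$.

**Theorem 5.1.** *The presentations $\mathcal T_1$ and $\mathcal T_2$ share no function symbol. For $i=1,2$, every standard strategy halts, with a variable-inactive limit, on $\mathcal T_i\cup S$ for every finite set $S$ of flat $\mathcal T_i$-literals. No standard strategy halts on $\mathcal T_1\cup\mathcal T_2\cup\{q(a)\simeq c,\ q(b)\simeq c\}$.*

*Proof:* For a word $u=c_1\cdots c_j$ of constants, write $u(x)$ for $f(c_1,\dots f(c_j,x)\dots)$. We ignore root superpositions of a unit with itself, whose conclusions are deleted at once.

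*The components.* Derivations from $\mathcal T_2\cup S$ are ground and involve finitely many literals. They halt by subsumption and Dickson's lemma.

In a derivation from $\mathcal T_1\cup S$, we claim that each non-empty clause other than the axiom is

- a ground literal, which is flat if it contains $k$ or $q$; or
- an equation $k(c_1,d,x)\simeq c_2c_3(x)$ or $c_1c_2(x)\simeq c_3c_4(x)$, where the $c_i$ are equal modulo the current equations between constants.

Contraction preserves these forms. When no contraction applies, the $c_i$ in a clause coincide, so no equation between words remains. At that point no two ground units overlap either. Three kinds of expansion are left:

- reflection on $d\not\simeq d$;
- superposition of $q(c_1)\simeq d$ into the axiom, giving $k(c_1,d,x)\simeq c_1c_1(x)$;
- superposition between the latter and $k(c_1,d,e)\simeq e'$, giving $c_1c_1(e)\simeq e'$.

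They preserve the claim, and there are finitely many of them. So the derivation halts. In neither component is a variable a side of an equation.

*The union.* By induction, each clause other than the axiom consists of literals between constants and at most one further literal. That literal is greatest, and has the form $q(c_1)\simeq c_2$, $k(c_1,c_2,x)\simeq u(x)$ or $u(x)\simeq v(x)$, with non-empty words $u,v$.

The input has two models on the finite binary trees over two leaves. In both, $f$ is pairing, $q$ has constant value $c$, and $k(y,z,x)=f(y,f(y,x))$. The constants denote leaves, with $a=b\ne c$ in one model and $a\ne b=c$ in the other. Let $G$ be $b\simeq c$. Neither $G$ nor $a\simeq b$ is entailed. The only non-trivial entailed unit equations of the above forms are $q(c_1)\simeq c$ and $k(c_1,c_2,x)\simeq c_1c_1(x)$.

Hence the input clauses persist, and so do $k(a,c,x)\simeq aa(x)$ and $k(b,c,x)\simeq bb(x)$. Superposing $\mathcal T_2$ into the former gives $k(b,c,x)\simeq aa(x)\vee G$. The only contraction that applies to this clause turns it into $aa(x)\simeq bb(x)\vee G$.

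Suppose that the derivation halts. Call $u\simeq v$ *present* if the final set contains a clause $u(x)\simeq v(x)\vee G\vee\dots\vee G$. If such a clause is ever generated, and $u$ and $v$ end in different letters, then $u\simeq v$ is present. Indeed, the clause cannot be deleted or simplified, and any derived clause that subsumes it has the same form with the same $u$ and $v$.

Let $E_j$ be $ab^{2j}a\simeq b^{2j+2}$. We have seen that $E_0$ is present. If $E_j$ is present, superposing $E_0$ at the last letter of its left side shows that $ab^{2j+2}\simeq b^{2j+2}a$ is present. Superposing this equation at the last letter of the left side of $E_0$ shows that $E_{j+1}$ is present. In each premise the left side is the greater one. So the final set is infinite, a contradiction. ∎

Thus [ABRS, Corollary 3] fails if "fair strategy" is read as "standard strategy" in both hypothesis and conclusion. Its proof counts the superpositions from constants across theories, but not the inferences that their conclusions enable within a theory. The clauses for the $E_j$ are redundant in the sense of Definition 2, but the contraction rules do not detect this. The example makes no claim about the particular combinations in [ABRS, Theorem 4.6].

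### 5.2 Undecidable unions

**Theorem 5.2.** *Satisfiability of $P_1\cup P_2$ is undecidable if any one of the following is removed from the hypotheses of Theorem 4.1:*

1. *the alternative (a) or (b), even with two sorts and no shared function symbol;*
2. *shared-inactivity, even with one sort and one shared unary symbol;*
3. *Noetherianity, even with one sort and two shared unary symbols.*

*Proof:* Fix a finitely presented monoid with undecidable word problem [Post 1947]. Regard its generators $\gamma_1,\dots,\gamma_\ell$ as unary symbols, and its relations as a set $\Psi$ of equations $\rho(x)\simeq\rho'(x)$. From words $u,v$ we construct a union that is unsatisfiable exactly when $u=v$ in the monoid. The base is empty.

(1) Let $b$ and the values of $h$ belong to a second sort, with variables $y,z$. Put

$$P_1=\Gamma(b,\Psi)\cup\{u(a)\not\simeq v(a)\},\qquad P_2=\{y\simeq z\}.$$

The interface consists of the equations between constants. Lemma 2 saturates $P_1\cup\Delta$. The set $P_2\cup\Delta$ is already saturated, because every conclusion is an instance of $y\simeq z$. The union entails $\Psi$, so it is unsatisfiable if $u=v$. If $u\ne v$, the monoid acting on itself gives a model.

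(2) Take the same $P_1$ with one sort, let $P_2=\{h(x)\simeq b\}$, and use the interface of Lemma 3(ii) for $h$. Lemma 2 gives shared-inactive saturations for $P_1$. To saturate $P_2\cup\Delta$, replace the compound sides in $\Delta$ by $b$, add the completion of the resulting equations, and apply (F4). The reduction is as in (1).

(3) Let $h$ and $f$ be shared, and let $\mathbb A$ contain all non-trivial ground equations over $\{h,f\}\cup K$. With unshared unary symbols $\mathrm{rd},\mathrm{wr},\mathrm{nx},\mathrm{val}$, let $\Phi$ consist of

$$h(f(x))\simeq b',\qquad \mathrm{rd}(f^2(x))\simeq\mathrm{nx}(\mathrm{rd}(x)),\qquad \mathrm{wr}(f^2(x))\simeq\mathrm{nx}^\ell(\mathrm{wr}(x)),$$

$$\mathrm{val}(\mathrm{nx}^j(\mathrm{wr}(x)))\simeq\gamma_j(\mathrm{val}(\mathrm{rd}(x)))\quad(1\le j\le\ell),$$

and the equations $\Psi(\mathrm{val}(\mathrm{rd}(x)))$. Using different symbols $g_j$ in the two components, put

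$$P_1=\Gamma(b,\Phi)\cup\{b\not\simeq b',\ h(a)\simeq b,\ \mathrm{rd}(a)\simeq\mathrm{wr}(a),\ u(\mathrm{val}(\mathrm{rd}(a)))\not\simeq v(\mathrm{val}(\mathrm{rd}(a)))\},$$

$$P_2=\Gamma(b',\{h(f(x))\simeq b\})\cup\{b\not\simeq b'\}.$$

Lemma 2 gives shared-inactive saturations of both $P_i\cup\Delta$.

In a model of the union, $h$ alternates between $b$ and $b'$ along $a,f(a),f^2(a),\dots$. So $\Phi$ holds at every $f^{2i}(a)$. The elements $e_i=\mathrm{val}(\mathrm{nx}^i(\mathrm{rd}(a)))$ then satisfy $e_{\ell i+j}=\gamma_j(e_i)$, and $\Psi$ holds at each of them. If $u=v$ in the monoid, it follows that $u(e_0)=v(e_0)$, contrary to $P_1$.

If $u\ne v$, we build a model on $\mathbb N$. Let $a=b=0$ and $b'=1$, let $f$ and $\mathrm{nx}$ be the successor, and put $h(i)=i\bmod2$, $\mathrm{rd}(2i)=i$ and $\mathrm{wr}(2i)=\ell i$. Identify the monoid with a subset of $\mathbb N$, on which the $\gamma_j$ act by left multiplication. Let $\mathrm{val}(0)$ be its identity, and put $\mathrm{val}(\ell i+j)=\gamma_j(\mathrm{val}(i))$ for $1\le j\le\ell$. Then $\Phi$ holds at the even numbers and $h(f(x))\simeq b$ holds at the odd ones. So the structure expands to a model of $P_1\cup P_2$. ∎

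**Corollary 2.** *Let there be one sort, let $\Sigma_i\cap\Sigma_j=\Sigma_0$ for $i\ne j$, and let $\mathbb A$ consist of all non-trivial ground equations over $\Sigma_0\cup K$. Procedures that compute shared-inactive saturations of the sets $P_i\cup\Delta$ always suffice to decide their union if and only if $\Sigma_0$ is empty or consists of one unary symbol.*

*Proof:* Sufficiency follows from Lemma 3 and Theorem 4.1. If $\Sigma_0$ has two unary symbols, the proof of Theorem 5.2(3) applies, since Lemma 2 allows further symbols in $\Sigma_0$.

If $\Sigma_0$ has a symbol $F$ of arity at least two, read $h(x)$ as $F(x,b,\dots,b)$ and $f(x)$ as $F(x,b',b,\dots,b)$. In Lemma 2, let $H$ consist of the first arguments of $F$ in $E_0$. That proof carries over, because $b$ is irreducible and $E\not\models b\simeq b'$ keeps the two patterns apart. The model on $\mathbb N$ carries over because $b\ne b'$ there. ∎

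## 6. Discussion

For finite presentations and good orderings, the two hypotheses of the original modularity theorem turn out to have different standing. Variable-inactivity is dispensable with one sort. In large domains, a few distinct constants make superposition from variables into compound terms redundant, and in small domains the table clauses saturate the problem. Disjointness can be relaxed to shared-inactivity over a Noetherian interface, and neither of these two conditions can be omitted.

Our results concern termination rather than efficiency, and we report no experiments. The tree of cases may contain every partition of $K$, and the bounded case enumerates finite structures. It remains open whether the cases can be merged, as in Theorem 4.2, when symbols are shared. It would also be useful to find conditions under which some sorts may be finite and others infinite. Theorem 5.2(1) shows that finite saturation of the components is not enough for this.
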